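# Optimal Label Inference from Log-loss Scores under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-loss score reported to a fixed number of significant digits carries a relative error. Aggarwal et al. (ICML 2021) showed that scores with relative error $\alpha$ let an adversary recover about $\log_2(1/\alpha)$ binary test labels per query. We determine, up to an additive constant, how far this can be improved. Without adaptivity, the best rate is $\log_2(1/\alpha)+O(1)$ labels per query. With adaptivity, it is
$$\log_2(1/\alpha)+\log_2\log_2(1/\alpha)+O(1).$$
The second term is carried by the order of magnitude of the score. We attain it with a deterministic polynomial-time attack that uses the carries of earlier scores to evaluate Boolean circuits on labels that are still unknown. The matching lower bounds hold for randomized adversaries with unlimited time and precision. For $N$ labels from $K$ classes, we also show that the query complexity is $\Theta(1+N\log K/\log(K/\alpha))$ for every $\alpha\in(0,1)$.

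## 1. Introduction

Machine learning competitions and evaluation services often keep their test labels private and release only the log-loss of a submission. Let $[K]=\{1,\dots,K\}$ be the set of classes, where $K\ge2$, and let $\sigma\in[K]^N$ be the private labeling.

**Definition 1 (Log-loss Score).** For a matrix $\mathbf u\in(0,1)^{N\times K}$ whose rows sum to one,
$$\mathrm{LLoss}(\mathbf u;\sigma):=-\frac1N\sum_{i=1}^N\ln u_{i,\sigma_i}.$$

Aggarwal et al. (2021) showed that bounded additive noise does not protect this score. An adversary with unlimited precision can scale up its logits until a single response reveals all of $\sigma$. Scaling does not help against *multiplicative* noise, where the response is the true score times a factor in $[1-\alpha,1+\alpha]$. Throughout, $\log$ has base two and
$$b:=\lceil\log(1/\alpha)\rceil .$$
For binary labels and $\alpha\le1/8$, they recover $b-2$ labels per query (their Section 4.3 and Appendix B.5). They prove no lower bound for this noise model, and they leave the range $\alpha\ge1/4$ open.

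Such a response resembles a floating-point number with a $b$-bit mantissa and an unrestricted exponent. The known attack uses only the mantissa. We ask how much more the exponent can leak.

Counting the possible responses does not answer this question. One rounded score can take about $N2^b$ values, which leaves room for a rate of $b+\log N$. We show that the exponent is worth $O(1)$ labels per query to a non-adaptive adversary and $\log b+O(1)$ to an adaptive one.

**Table 1.** Labels recovered per query as $N\to\infty$. The third row's attack assumes that $b$ is large.

| Classes | Adversary | Achieved | Cannot be exceeded | Reference |
|---|---|---|---|---|
| 2 | Non-adaptive | $b-2$ | | Aggarwal et al. (2021) |
| 2 | Non-adaptive | | $b+40$ | Theorem 1 |
| 2 | Adaptive | $b+\log b-14$ | $b+\log b+9$ | Theorems 2 and 3 |
| $K$ | Either | $\Omega(1+b/\log K)$ | $O(1+b/\log K)$ | Theorem 4 |

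**Overview of Our Results.** Let $M_{\rm na}$ and $M_{\rm ad}$ be the least numbers of non-adaptive and adaptive queries that recover $N$ binary labels. Lemma 2 and Theorems 1–3 give, for all sufficiently large $b$ and all $N\ge b^3$,
$$\frac N{M_{\rm na}}=b+O(1),\qquad \frac N{M_{\rm ad}}=b+\log b+O(1).$$
Thus the known attack is within a constant number of labels per query of the best non-adaptive attack, while the gain from adaptivity is unbounded. Both lower bounds hold against a server that simply rounds to floating point. In particular, any fixed relative error forces $\Omega(N)$ queries, however large the logits are.

**Overview of Our Techniques.**

- *Computing with carries.* Suppose the adversary learns $F+S$, where the binary digits of $S$ are unused labels. Those labels then become known functions of $F$, and every carry of the addition is an affine function of the labels. We give a seven-digit pattern that forces the carries to compute an AND, whatever the sum turns out to be. No mantissa digit is wasted on this, since each still accounts for one label.
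- *Writing into the exponent.* With these gates we prepare a string of $\Theta(b)$ labels in which the position of the leading one encodes $\log b-O(1)$ other labels. The digits after the leading one are informative as well. Placing this string at the top of a query fills the exponent and the mantissa together.
- *A potential function.* A score can be spread over many orders of magnitude only if some labels are almost determined. Our lower bound fixes such labels in advance, at a small cost that each label incurs only once.

## 2. Problem Definition and Setting

**Definition 2.** Let $\alpha\in(0,1)$. In *$\alpha$-relative label inference*, an adversary submits $\mathbf u_1,\dots,\mathbf u_M$ and receives $\ell_1,\dots,\ell_M$ with
$$|\ell_q-\mathrm{LLoss}(\mathbf u_q;\sigma)|\le\alpha\,\mathrm{LLoss}(\mathbf u_q;\sigma).$$
It must then output $\sigma$. The adversary is *adaptive* if its queries may depend on earlier responses. Its *rate* is $N/M$.

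**Model of Computation.** Predictions may have arbitrary precision, as in the $\mathsf{APA}$ model of Aggarwal et al. (2021). When we discuss running time, they are specified by rational logits.

**Threat Model.** The adversary knows $N$, $K$ and $\alpha$. Our attacks are deterministic and succeed for every labeling and all admissible responses.

Our lower bounds apply to randomized adversaries that succeed with probability at least $1/2$ on every labeling. They use the *rounding server*, which returns the largest element $\mathrm{fl}(L)$ of
$$\mathbb F=\{k2^t:\ k,t\in\mathbb Z,\ 2^b\le k<2^{b+1}\}$$
that does not exceed the true score $L$. These responses are admissible, because
$$(1-2^{-b})L\le \mathrm{fl}(L)\le L\qquad\text{and}\qquad 2^{-b}\le\alpha<2^{1-b}.$$
Every interval $(H/2,H]$ with $H>0$ contains exactly $2^b$ elements of $\mathbb F$.

A *transcript* is the sequence of responses that an adversary receives. By fixing the coins of a successful randomized adversary, we obtain a deterministic one that is correct against the rounding server on at least half of the labelings. These labelings have distinct transcripts.

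**Related Work.** Whitehill (2018) introduced label inference from log-loss and bounded the batch size of his attack for clipped predictions and absolute error. The closest work is Aggarwal et al. (2021), and we know of no earlier improvement on their rate under multiplicative noise. Their follow-up (2022) extends the additive-noise attacks to multiclass labels and other losses.

Linear queries have been studied with additive error (Dinur and Nissim, 2003; Filmus et al., 2026) and with a limited number of wrong answers (Bshouty and Mazzawi, 2011). Moran and Nesterova (2025) allow multiplicative error in distance queries and study the attainable accuracy. Chen and Gong (2026) exploit floating-point exponents for a different purpose, namely recovering a model's logits.

Several of our ideas have precedents.

- Blum and Hardt (2015) count transcripts to limit what a leaderboard reveals.
- Our potential function is a variant of the density-restoring argument of Göös et al. (2016).
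- Learning the position of the first mismatch is the feedback in the LeadingOnes problem (Droste et al., 2006).
- Computing through measurements, while adapting to their uncontrolled outcomes, is an idea from measurement-based quantum computation (Knill et al., 2001; Raussendorf and Briegel, 2001).

Our proofs use no results from these papers.

**Additional Notation.** Binary labels take values in $\{0,1\}$. A *literal* is a label $\sigma_i$ or its complement $1-\sigma_i$. We write $\bar a=1-a$, and $[E]$ for the indicator of a statement $E$. For an affine function $A$, let $\|A\|=\max_{x\in\{0,1\}^N}|A(x)|$.

## 3. Non-adaptive Label Inference

We first express log-loss queries in a form that is easier to work with.

**Lemma 1.** *Let $W(x)=\sum_iw_i(x_i)$, with rational values $w_i(k)$, be nonnegative on all of $[K]^N$. One query yields a number $\widehat W$ with $|\widehat W-W(\sigma)|\le\alpha(W(\sigma)+1)$.*

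*Proof.* Put $w_i'=w_i-\min w_i$ and $\gamma=\sum_i\min w_i=\min W\ge0$. Submit $u_{i,k}=e^{-NKw_i'(k)}/\zeta_i$, where $\zeta_i\in[1,K]$ normalizes row $i$. The true score is $\beta+K(W(\sigma)-\gamma)$, where $\beta=\frac1N\sum_i\ln\zeta_i\in[0,\ln K]$ is known.

Hence $(\ell-\beta)/K+\gamma$ is within $\alpha(W(\sigma)+1/2)$ of $W(\sigma)$. It suffices to evaluate this expression to within $\alpha/2$. ∎

For binary labels, the lemma lets us query any affine function that is nonnegative on the cube. The next lemma restates the positional encoding of Aggarwal et al. (2021) and adds a simple fallback for large noise.

**Lemma 2.** *For every $\alpha\in(0,1)$, one query recovers any chosen $r=\max\{1,\lfloor(b-2)/\log K\rfloor\}$ labels.*

*Proof.* If $K^r\le2^{b-2}$, query $W=\sum_{i\le r}K^{i-1}(x_i-1)$. The error is below $2^{1-b}K^r\le1/2$, so rounding gives $W(\sigma)$.

Otherwise $r=1$. Query $W=\lambda^{x_1}$ with $\lambda=\lceil4/(1-\alpha)\rceil$. For $w\ge1$ we have $(1+\alpha)w+\alpha<(1-\alpha)\lambda w-\alpha$. So different classes give disjoint ranges for $\widehat W$. ∎

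**Optimality of Non-adaptive Inference.** For a fixed query and a uniformly random binary labeling, the order of magnitude of the score is determined by $O(1)$ labels on average. This leads to the following bound, proved in Appendix A.

**Theorem 1.** *For all $N$ and $\alpha$, every non-adaptive adversary for binary $\alpha$-relative label inference needs at least $N/(b+40)$ queries.*

## 4. Adaptive Label Inference

We now show that an adaptive adversary can exceed this limit. Labels are binary in Sections 4.1–4.3.

**Theorem 2.** *There is an absolute constant $b_0$ such that, for all $b\ge b_0$ and all $N$, a deterministic adversary solves binary $\alpha$-relative label inference in time $\mathrm{poly}(N,b)$ using at most*
$$\frac{N}{b+\log b-14}+2b$$
*queries.*

The adversary learns most labels only at the very end. At the start, every label is *free*. A query *eliminates* a free label if the adversary obtains a rule that computes it from labels that remain free after that query. Once all labels have been eliminated, evaluating the rules in reverse order gives $\sigma$. Our goal is to eliminate $b+\log b-O(1)$ labels per query.

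### 4.1 Computing with Carries

We say that the adversary *holds* an unknown number $a$ if it knows an affine function $A$ with $A(\sigma)=a$. The function $A$ may involve eliminated labels. Literals are held, and so are known linear combinations of held numbers. The difficulty is to hold a product.

Let $F=\sum_p2^pf_p$, where the digits $f_p$ are held nonnegative integers. Let $S=\sum_p2^ps_p$, where the $s_p$ are labels; we call $S$ the *mask*. Suppose the adversary learns $Y=F+S$, with binary digits $y_p$. The carries $c_p$ of this addition satisfy
$$f_p+s_p+c_p=y_p+2c_{p+1}.\tag{1}$$

We want to place many gates in one addition. Each gate must therefore work even though its incoming carry is unknown.

**Lemma 3 (Split).** *Let $a\in\{0,1\}$ be held through $A$, and let $m,m'$ be labels. Suppose that seven consecutive digits of $F$, from low to high, are*
$$0,\quad a,\quad m,\quad\bar a,\quad m,\quad a+m',\quad0,\tag{2}$$
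*and that the carry into this block is at most 1. Then the carry out of the block is at most 1. Moreover, one of the following holds, and $Y$ tells the adversary which:*

1. *the adversary holds $am$;*
2. *the adversary holds $am'$ as soon as it learns the value of $m$.*

*In both cases, the new affine function is a combination of $1$, $A$, $m$, $m'$ and the block's seven mask labels, with coefficients from a fixed finite set of rationals. In particular, its norm is at most $C\max\{1,\|A\|\}$ for an absolute constant $C$.*

The digits $a,m,\bar a,m$ either produce $am$ or erase the incoming carry. In the second case, the digit $a+m'$ produces $a\oplus m'$. Appendix B checks the cases.

We call this operation *splitting* $a$. It uses two new free labels $m,m'$, which we *reserve* so that they are used for nothing else. In case 1 we call $m$ the *multiplier* and release $m'$. In case 2 we call $m'$ the multiplier and read $m$ in the next query. Either way, after two queries the adversary holds the product of $a$ with a reserved label that is still free.

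### 4.2 Writing Labels into the Exponent

Let $J=2^d$. A *register* is built by $2J-2$ splits, in two stages.

First, take a complete binary tree of depth $d$ and assign $a_\varnothing=1$ to its root. Process the internal nodes $\nu$ from the top down. Split $a_\nu$, call the multiplier $\mu_\nu$, and assign $a_\nu\mu_\nu$ and $a_\nu-a_\nu\mu_\nu$ to the children of $\nu$. The multipliers select a path from the root to one leaf $j\in\{0,\dots,J-1\}$. The adversary does not know $j$, but it now holds $[j=i]$ for every $i$.

Second, for $1\le i<J$, split the held bit $[j<i]=\sum_{i'<i}[j=i']$ and call the multiplier $\eta_i$. The adversary then holds the bits
$$g_0=[j=0],\qquad g_i=[j=i]+[j<i]\,\eta_i\quad(1\le i<J).$$

Every bit in this construction is an explicit function of the register's multipliers. The splits are nested to depth $d+1$, with one sum of at most $J$ terms before the last level. Hence all the affine functions involved have norm $J^{O(1)}$, and their coefficients have $O(d)$ bits.

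To *load* a completed register, we use $g_0,\dots,g_{J-1}$ as the lowest $J$ digits of $F$. The carry out of these positions is at most 1. Once $Y$ is known, each $z_i:=s_i\oplus y_i$ with $0\le i<J$ is a literal.

**Lemma 4.** *We have $z_i=0$ for $i<j$, and $z_j=1$. Given $Y$, the values $z_0,\dots,z_{J-1}$ determine $d+J-1-j$ of the register's multipliers.*

*Proof.* Below position $j$, the digits of $F$ are zero and no carry occurs, so $s_i=y_i$. At position $j$, the digit is 1 and the incoming carry is 0, so $s_j\ne y_j$.

The values $z_i$ determine $S\bmod2^J$, hence $F\bmod2^J$, and hence every $g_i$. These give $j$, the $d$ multipliers on the path to leaf $j$, and $\eta_i=g_i$ for all $i>j$. ∎

Loading is needed because the affine function that represents $g_i$ may be negative elsewhere on the cube. Querying it would require a positive offset, which would hide the position of the leading one. The literals $z_i$ need no offset.

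### 4.3 Label Inference with a Polynomial-time Adversary

Let $J=2^d$ be the largest power of two that is at most $b/64$, so that $d>\log b-7$. Put
$$R=4J,\qquad h=J+7R=29J,\qquad n=b-J-3.$$
Each query of the main loop applies Lemma 1 to
$$W=2\,(2^nZ+G)+T,\qquad G=2^{n-1}+F+S+2^{h+1}U.\tag{3}$$
The five fields are as follows.

- $Z=\sum_{i<J}2^{J-1-i}z_i$ comes from the register loaded by the previous query. We say that the current query *consumes* this register.
- $F$ has $h$ digits. The lowest $J$ load the next register, and the rest form $R$ blocks for splits.
- $S$ is a mask of $h$ labels.
- $U$ is a binary number whose $n-h-2=b-30J-5\ge R$ digits are labels to be read directly.
- $T=\sum_{i=1}^J2^{-i}t_i$, where the $t_i$ are labels. The smaller $Z$ is, the more of $T$ is visible.

> **Algorithm 1: Adaptive Label Inference under Multiplicative Noise**
>
> **Input:** $N$ and $\alpha$. **Output:** the labeling $\sigma$.
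>
> Group the queries into *phases* of length $R$. While at least $b^2$ labels are free, make the next query as follows, where $r\in[R]$ is its position in the phase.
>
> 1. If $r=1$, start $R$ new registers.
> 2. If $r$ is odd and $r\le R-5$, give each register of this phase one block (2) of $F$ for its next split. Otherwise set these digits to zero.
> 3. From the last query of the first phase onward, load the oldest completed register that has not been loaded. Before that, set the lowest $J$ digits of $F$ to zero.
> 4. Put into $U$ the label $m$ of every split that ended in case 2 in the previous query. Fill $S$, $T$ and the rest of $U$ with distinct free, unreserved labels.
> 5. Query (3), using $Z=T=0$ during the first phase.
> 6. Eliminate labels as in Lemma 5. Release the remaining multipliers of the consumed register.
>
> Finally, read the remaining free labels using Lemma 2, and evaluate the recorded rules in reverse order.

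**Lemma 5.** *For large $b$, every query in the loop is well defined and reveals $Y=F+S$ and $U$. Every such query after the first phase eliminates at least $b+d-7$ labels.*

*Proof.* **The schedule is feasible.** Each phase has $2J-2$ queries that carry splits, and each is followed by a query that can read $R$ labels through $U$. So the registers of phase $\varphi$ are complete after query $\varphi R-4$. They are loaded by queries $\varphi R,\dots,\varphi R+R-1$ and consumed during phase $\varphi+1$.

At most $2R$ registers exist at any time, and each reserves fewer than $2J$ labels. The fields $S,T,U$ need fewer than $b$ further labels. Since $16J^2+b\le b^2$, enough free labels are available.

**The query is admissible.** By Section 4.2, $\|F\|\le2^hJ^{O(1)}$. This is at most $2^{n-1}$ for large $b$, because $n-1-h\ge b/2-4$. Hence $2^{n-1}+F$ is nonnegative on the cube. All other fields are nonnegative combinations of literals, so Lemma 1 applies.

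**Decoding.** From here on, all fields are evaluated at $\sigma$. Each block (2) has value below $2^7$, so $0\le F<2^h$. Therefore $F+S<2^{h+1}$, and $G$ is an integer in $[0,2^n)$.

Let $j$ be the leaf of the consumed register, and take $j=0$ in the first phase. Lemma 4 gives $Z<2^{J-j}$. As $0\le T<1$, it follows that $W+1\le2^{n+J-j+1}$, and so
$$|\widehat W-W|<2^{1-b}\cdot2^{n+J-j+1}=2^{-j-1}.\tag{4}$$
Thus $2^nZ+G$ is the unique integer $k$ with $\widehat W\in(2k-\frac12,\,2k+\frac32)$. From it the adversary obtains $Z$, $U$ and $Y$ exactly. By induction from the low end of $F$, the carry into each block is at most 1, so Lemma 3 applies to every split.

**Elimination.** Four disjoint groups of free labels are eliminated. Only the first two are present in the first phase.

- The $n-h-2$ digits of $U$ are now known.
- The $h$ mask labels are given by the rule $S=Y-F$. The digits of $F$ are explicit functions of labels reserved by the registers being split or loaded. Those labels remain free after this query.
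- By Lemma 4, $Z$ reveals $j$ and $d+J-1-j$ multipliers of the consumed register.
- By (4), $2^jT$ lies in a known open interval of length 1. So $\lfloor2^jT\rfloor$ is one of two known consecutive integers. If $j\ge1$, its binary digits are $t_1,\dots,t_j$, and its parity $t_j$ decides between the two. This eliminates $t_1,\dots,t_{j-1}$ in terms of $t_j$, which stays free. The group has at least $j-1$ labels, also when $j=0$.

After the first phase, the total is therefore at least
$$(n-h-2)+h+(d+J-1-j)+(j-1)=n+J+d-4=b+d-7.\qquad∎$$

*Proof of Theorem 2.* The first phase has at most $R\le b/16$ queries. Each later query in the loop eliminates more than $b+\log b-14$ labels, and no label is eliminated twice. The final step takes at most $\lceil b^2/(b-2)\rceil\le b+3$ queries. Adding these counts gives the bound.

All coefficients have $O(b)$ bits. Each recorded rule can be evaluated in time $\mathrm{poly}(b)$, so the total time is polynomial. ∎

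### 4.4 Optimality of Adaptive Inference

We next show that no adversary gains more from the exponent. We prove the bound for all $K$.

**Theorem 3.** *Against the rounding server, a deterministic adaptive adversary making $M\ge1$ queries has at most*
$$\left(2^{b+2}\,e\Big(1+\frac{(K-1)N}{M}\Big)\right)^{M}\tag{5}$$
*possible transcripts. Consequently, for all $N$ and $\alpha$, every randomized adversary for binary $\alpha$-relative label inference needs at least $N/(b+\log b+9)$ queries.*

Fix $\varepsilon\in(0,1)$. For a nonempty set $X\subseteq[K]^N$, define
$$s(X)=\sum_{i=1}^N\big(|\{x_i:x\in X\}|-1\big),\qquad\Phi(X)=|X|\,(1-\varepsilon)^{s(X)}.$$

**Lemma 6.** *For every nonempty $X$ and every query, there is a nonempty $X''\subseteq X$ on which the rounding server's response is constant and $\Phi(X'')\ge\varepsilon2^{-b-2}\Phi(X)$.*

*Proof.* Let $X'$ maximize $\Phi$ among the nonempty subsets of $X$. Every value that coordinate $i$ takes on $X'$ occurs with frequency at least $\varepsilon$. Otherwise, deleting the labelings with that value would keep more than a $1-\varepsilon$ fraction of $X'$ and lower $s$ by at least one, which would increase $\Phi$.

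Write the score as $L(x)=\sum_iw_i(x_i)$, where $w_i(k)=-\frac1N\ln u_{i,k}>0$. Put
$$H=\sum_i\max_{x\in X'}w_i(x_i).$$
For uniformly random $x\in X'$, we have $L(x)\le H$, and the frequency bound gives $\mathbb E\,L(x)\ge\varepsilon H$.

Let $p$ be the largest probability of a single response. Each interval $(2^{-t-1}H,\,2^{-t}H]$ contains $2^b$ elements of $\mathbb F$, so
$$\frac{\varepsilon H}2\le\mathbb E\,\mathrm{fl}(L(x))\le p\sum_{y\in\mathbb F,\ y\le H}y\le p\sum_{t\ge0}2^b\,2^{-t}H=p\,2^{b+1}H.$$
Hence $p\ge\varepsilon2^{-b-2}$. Let $X''\subseteq X'$ consist of the labelings that give the most likely response. Since $s(X'')\le s(X')$, we have $\Phi(X'')\ge p\,\Phi(X')\ge p\,\Phi(X)$. ∎

*Proof of Theorem 3.* Let $X_0$ contain exactly one labeling for each possible transcript. We construct $X_0\supseteq X_1\supseteq\dots\supseteq X_M$ so that all labelings in $X_q$ give the same first $q$ responses. They then lead to the same next query, and Lemma 6 applied to that query gives $X_{q+1}$.

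The set $X_M$ is a singleton, so $\Phi(X_M)=1$. With $D=(K-1)N\ge s(X_0)$, we obtain
$$|X_0|\le(2^{b+2}/\varepsilon)^M(1-\varepsilon)^{-D}.$$
Take $\varepsilon=M/(M+D)$. Then $(1-\varepsilon)^{-D}=(1+M/D)^D\le e^M$, which proves (5).

After its coins are fixed, a successful adversary has at least $K^N/2$ transcripts. Taking logarithms in (5), its rate $\rho=N/M$ satisfies
$$\rho\log K\le b+5+\log\big(1+(K-1)\rho\big).\tag{6}$$
Now let $K=2$. Since $\log(1+\rho)\le1+\rho/2$, inequality (6) gives $\rho\le2b+12$, and so $1+\rho\le16b$. Substituting this into (6) gives $\rho\le b+\log b+9$. ∎

### 4.5 Extension to the Multiclass Case

The same inequality gives the order of the query complexity for all parameters, including the range $\alpha\ge1/4$.

**Theorem 4.** *For all $N\ge1$, $K\ge2$ and $\alpha\in(0,1)$, the query complexity of $K$-ary $\alpha$-relative label inference, adaptive or not, is*
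$$\Theta\!\left(1+\frac{N\log K}{\log(K/\alpha)}\right),$$
*with absolute implied constants.*

*Proof.* The batch size $r$ in Lemma 2 satisfies $1+b/\log K\le r+4\le5r$. So $\lceil N/r\rceil$ non-adaptive queries give the upper bound.

For the lower bound, note that
$$\log(1+(K-1)\rho)\le\log K+\log(1+\rho)\le\log K+1+\tfrac12\rho\log K.$$
With (6), this gives $\rho\log K\le2(b+6+\log K)\le16\log(K/\alpha)$. At least one query is needed unless $K^N=2$, when a blind guess already succeeds with probability $1/2$; we disregard this trivial case. ∎

## 5. Conclusion

We determined the best rate of binary label inference under multiplicative noise up to an additive constant, both with and without adaptivity. A server that reports $b$ significant bits need not restrict the exponent in order to limit the rate. An unrestricted exponent adds at most $\log b+9$ labels per query, and an efficient adversary can obtain all but a constant number of them.

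The adaptive attack establishes what is possible asymptotically and is not a practical threat. We have not optimized its constants, and its guarantee exceeds $b-2$ only when $b$ is in the thousands. It also uses logits of size up to $O(N/\alpha)$, so it does not apply as stated to servers that clip predictions. The lower bounds hold for every $b$, with or without clipping.

One question remains open in the multiclass case. When $\log K$ is proportional to $b$, our bounds differ by a constant factor, and we do not know the leading constant.

## A. Missing Details from Section 3

*Proof of Theorem 1.* Fix the adversary's coins so that it is correct against the rounding server on at least half of the labelings. Its $M$ queries are now fixed. Let $\sigma$ be uniformly random.

**One query.** After reordering the labels, the score of a query has the form
$$L=\beta+\sum_{i=1}^Nw_i\xi_i,\qquad\beta>0,\quad w_1\ge\dots\ge w_N\ge0,$$
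where the literals $\xi_i$ are independent fair bits. Let $k\in\{0,\dots,N\}$ be the largest index with $\xi_1+\dots+\xi_k\le k/16$. Call the string $(\xi_1,\dots,\xi_k)$ the *prefix* of the query.

For $t>k$, maximality gives $\xi_{k+1}+\dots+\xi_t>(t-k)/16$. With $w_{N+1}=0$, summation by parts yields
$$\sum_{i>k}w_i\xi_i=\sum_{t>k}(w_t-w_{t+1})(\xi_{k+1}+\dots+\xi_t)\ge\frac1{16}\sum_{i>k}w_i.$$
Therefore $H/16\le L\le H$, where
$$H=\beta+\sum_{i\le k}w_i\xi_i+\sum_{i>k}w_i$$
depends only on the prefix. Given the prefix, the response takes at most $4\cdot2^b+1\le2^{b+3}$ values.

By Hoeffding's inequality, a sum of $t$ fair bits is at most $t/16$ with probability at most $e^{-\lambda t}$, where $\lambda=2(7/16)^2$. Hence
$$\mathbb E\,k\le\sum_{t\ge1}te^{-\lambda t}=\frac1{4\sinh^2(\lambda/2)}\le\lambda^{-2}<7.$$

**All queries.** By Markov's inequality, the $M$ prefixes have total length at most $28M$ for at least three quarters of the labelings. At least $2^{N-2}$ of these labelings are recovered correctly, so they have distinct transcripts.

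To specify such a transcript, we choose:

- the prefix lengths, in at most $\binom{29M}{M}\le(29e)^M\le2^{7M}$ ways;
- the contents of the prefixes, in at most $2^{28M}$ ways;
- the responses, in at most $2^{(b+3)M}$ ways.

Thus $N-2\le(b+38)M$, and so $N\le(b+40)M$ whenever $M\ge1$. Here and in Theorem 3, as in Theorem 4, we disregard the trivial case of blindly guessing a single binary label. ∎

## B. Missing Details from Section 4

*Proof of Lemma 3.* Number the positions of the block $0,\dots,6$. The digits $f_0,\dots,f_4$ are bits and $c_0\le1$, so (1) gives $c_1,\dots,c_5\in\{0,1\}$. Next, $f_5\le2$ gives $c_6\le2$, and $f_6=0$ gives $c_7\le1$. This proves the claim about the outgoing carry.

Since $f_0=0$, the incoming carry $c_0=s_0\oplus y_0$ is a literal. The recurrence $c_{p+1}=(f_p+s_p+c_p-y_p)/2$ then shows that every carry in the block is held. For $p\le4$, equation (1) also gives
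$$c_{p+1}=\begin{cases}f_p\wedge c_p&\text{if }y_p=1,\\ f_p\vee c_p&\text{if }y_p=0.\end{cases}$$
So the product $f_pc_p$ equals $c_{p+1}$ or $f_p+c_p-c_{p+1}$, respectively, and is held. In particular, the adversary holds $\bar ac_3$ and $mc_4$.

Write $c=c_1$. Six of the eight values of $(y_1,y_2,y_3)$ give case 1:

| $(y_1,y_2,y_3)$ | Carry | Consequence | Expression for $am$ |
|---|---|---|---|
| $(1,0,*)$ | $c_3=m\vee(a\wedge c)$ | $\bar ac_3=\bar am$ | $m-\bar ac_3$ |
| $(0,1,*)$ | $c_3=m\wedge(a\vee c)$ | $ac_3=am$ | $c_3-\bar ac_3$ |
| $(1,1,0)$ | $c_4=\bar a\vee(a\wedge m\wedge c)$ | $\bar mc_4=\bar a\bar m$ | $c_4-mc_4+a+m-1$ |
| $(0,0,1)$ | $c_4=\bar a\wedge(a\vee m\vee c)$ | $mc_4=\bar am$ | $m-mc_4$ |

For the two remaining values, the carry $c_4$ is a known constant:

- if $(y_1,y_2,y_3)=(1,1,1)$, then $c_4=\bar a\wedge m\wedge a\wedge c=0$;
- if $(y_1,y_2,y_3)=(0,0,0)$, then $c_4=\bar a\vee m\vee a\vee c=1$.

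In both cases, $c_5$ is a known function of $m$. Once the adversary learns $m$, it knows $c_5$. Reducing (1) modulo 2 at position 5 then shows that
$$a\oplus m'=s_5\oplus y_5\oplus c_5$$
is a literal. The adversary therefore holds
$$am'=\tfrac12\big(a+m'-(a\oplus m')\big),$$
which is case 2.

Every expression above is a linear combination of $1$, $A$, $m$, $m'$ and $s_0,\dots,s_6$. Its coefficients depend only on $y_0,\dots,y_6$ and, in case 2, on the value of $m$. They therefore come from a fixed finite set. ∎
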